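# THE MOST NEGATIVE BOUNDS FOR LINEAR FUNCTIONALS ON MONOTONE FUNCTIONS UNDER PRODUCT MEASURES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We ask how negative the supremum of a unit-norm linear functional over the standardized, coordinatewise nondecreasing elements of $L^2(P)$ can be, when $P$ is a product of $n$ nondegenerate probability measures on finite intervals. Negative values occur iff every factor has atoms at both ends of its support. In that case we determine the inverse square of the extreme value up to an additive error bounded by an absolute constant. The error is exponentially small in $n$ for powers of a fixed measure and for uniform grids. This solves asymptotically the maximin contrast problem of Abelson and Tukey for product orders with product weights. The extreme value over all $P$ is asymptotic to $-2^{-1/2}\cos^n(\pi/8)$.

*Mathematics subject classification:* 26D15, 46E30, 60E15, 62F30.

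*Key words and phrases:* linear functional, monotone function, product measure, negative bound, maximin contrast.

## 1. Introduction and motivation

Let $W_1,\dots,W_n$ be nondegenerate probability measures on finite intervals, and let $P$ be their product. After rescaling, we assume that $0$ and $1$ are the extreme points of each support. All sets and functions are Borel, $(g,h)=\int gh\,dP$, and $\|\cdot\|$ is the norm of $L^2(P)$. We call a function nondecreasing if it is so in each variable, and put

$$\mathcal C=\{g\in L^2(P):\ g\nearrow,\ g\perp1,\ \|g\|=1\},\qquad |||T_h|||=\sup_{g\in\mathcal C}\,(g,h).\tag{1.1}$$

For the Lebesgue measure on an interval, Rychlik [12] evaluated $|||T_h|||$ for every $h\in L^2$, and indicated an extension to other measures. Finite sequences were treated by Goroncy and Rychlik [6]. A distinctive feature of these upper bounds is that they need not be positive. We ask how far below zero they can lie. That is, we study

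$$\rho(P)=-\inf_{\|h\|=1}|||T_h|||=\sup_{\|h\|=1}\ \inf_{g\in\mathcal C}\,(g,h)\geqslant0.\tag{1.2}$$

For the Lebesgue measure on $(0,1)$ the answer is zero. Indeed, if $h\perp1$ and $H_0(x)=\int_0^xh$ is positive on $(0,1)$, then [12, Theorem 4] gives

$$|||T_h|||=-\inf_{0<x<1}\frac{H_0(x)}{\sqrt{x(1-x)}}.$$

The Schwarz inequality yields $H_0(x)=o(\sqrt x)$, so this always vanishes. Thus the growth conditions for a strictly negative bound given at the end of [12] cannot be met in $L^2$. For measures with atoms the problem is nontrivial.

The quantity (1.2) is the greatest correlation that one statistic of $n$ independent observations can be guaranteed to have with all nonconstant nondecreasing statistics of finite variance. In a factorial experiment with $n$ ordered factors and proportional cell frequencies, $\rho^2$ is the best guaranteed efficiency of a single contrast against monotone responses.

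Abelson and Tukey [1] posed this maximin problem for general systems of linear inequalities and solved it for a finite chain. Further developments can be found in Schaafsma and Smid [13] and Robertson, Wright and Dykstra [11, Chapter 4]. For the equivalent problem of finding the circumradius of a cone, see Henrion and Seeger [9]. For a chain the cone is simplicial, and the solution makes equal angles with its edges. On $\{0,1\}^n$ the cone has an edge for each nonconstant monotone Boolean function, so the number of edges is doubly exponential in $n$. We know of no earlier general formula, exact or asymptotic, for products of chains. Sharp multidimensional inequalities for nonnegative monotone functions are known (see Barza, Persson and Soria [2]), but they do not involve the centering $g\perp1$.

In Section 2 we show that $\rho(P)>0$ iff every $W_i$ has atoms at $0$ and $1$. In Section 3 we prove that then

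$$\left|\rho(P)^{-2}-(K^++K^-+D)\right|\leqslant Ce^{-cD},$$

and we identify the optimal functional with similar accuracy. Here $K^\pm$ are products, and $D$ is a sum, of explicit one-dimensional integrals. Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line. For the uniform measure on $\{0,1\}^n$ the result reads

$$\rho(P)^{-2}=2\sec^{2n}\frac\pi8+n\tan^4\frac\pi8+O(e^{-cn}).\tag{1.3}$$

## 2. Existence of negative bounds

An *upper set* is a set whose indicator is nondecreasing. The letter $A$ always denotes an upper set in $[0,1]^n$, with $a=P(A)$. The letter $U$ denotes an upper set in $[0,1]$, with $p=W_i(U)$ and $q=1-p$. We repeatedly use the identity

$$(g,k)=\int_{\mathbb R}\int_{\{g>t\}}k\,dP\,dt,\tag{2.1}$$

valid for bounded $g$ and integrable $k$ with mean zero.

Call $h\in L^1(P)$ *admissible* if it has mean zero and

$$\int_Ah\,dP\geqslant\sqrt{a(1-a)}\quad\text{for all }A.\tag{2.2}$$

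The following is the reduction to two-valued functions used in [1] and [12]. We write $\sigma(g)$ for the standard deviation of $g$.

**LEMMA 1.** *If $h$ is admissible, then $\sigma(g)\leqslant(g,h)$ for all bounded nondecreasing $g$. Moreover,*

$$\rho(P)^{-2}=\inf\{\|h\|^2:\ h\in L^2(P)\text{ is admissible}\},\tag{2.3}$$

*where $\inf\emptyset=\infty$. If $\rho(P)>0$, the infimum is attained by a unique $h_*$, and $-h_*/\|h_*\|$ is the only unit vector $h$ with $|||T_h|||=-\rho(P)$.*

*Proof.* The Minkowski inequality, (2.2) and (2.1) give
$$\sigma(g)\leqslant\int_{\mathbb R}\sigma(\mathbf 1_{\{g>t\}})\,dt\leqslant(g,h).$$
If $h\in L^2(P)$, truncation extends this to all $g\in\mathcal C$. Conversely, if $h\perp1$ and $(g,h)\geqslant1$ on $\mathcal C$, then standardized indicators give (2.2). Centering $h$ reduces its norm without changing $(g,h)$ on $\mathcal C$, so (2.3) follows by homogeneity. The admissible elements of $L^2(P)$ form a closed convex set, which gives the last claim. □

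We now introduce the functions from which the solution is built. Let $\varphi$ be concave or convex, continuous on $[0,1]$ and smooth inside, with $\varphi(0)=0$. The function *generated* by $\varphi$ and $W_i$ equals

$$\frac{\varphi(W_i[x,1])-\varphi(W_i(x,1])}{W_i\{x\}}$$

at the atoms $x$ of $W_i$, and $\varphi'(W_i(x,1])$ elsewhere. Its integral over each $U$ is $\varphi(p)$. It is nondecreasing for concave $\varphi$ and nonincreasing for convex $\varphi$. Let $u_i^+$, $u_i^-$ and $v_i$ be generated by

$$\sqrt p,\qquad1-\sqrt q,\qquad\psi(p)=(1-\sqrt p)(1-\sqrt q),$$

respectively. We regard them as functions of $x_i$, and set

$$u^\pm=\prod_iu_i^\pm,\quad v=\sum_iv_i,\quad K^\pm=\prod_i\|u_i^\pm\|^2,\quad D_i=\|v_i\|^2,\quad D=\sum_iD_i.\tag{2.4}$$

The functions $u_i^\pm$ and $u^\pm$ are densities of probability measures $W_i^\pm$ and $P^\pm$ with respect to $W_i$ and $P$. We have
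$$-4\psi''(p)=(pq)^{-3/2}(1-p^{3/2}-q^{3/2})>0,\qquad\psi'(0)=-\psi'(1)=\tfrac12.$$
Hence $v_i$ is nondecreasing with mean zero, $|v_i|\leqslant1/2$, and $\|v\|^2=D$. Since $(1+\sqrt p)(1+\sqrt q)\leqslant(1+2^{-1/2})^2<3$ and $1-\sqrt q\leqslant p$, we also have

$$pq/3\leqslant\psi(p)\leqslant p-p^{3/2}\leqslant\sqrt p-p.\tag{2.5}$$

By *reflection* we mean replacing every $x_i$ by $1-x_i$. It interchanges $u^+$ and $u^-$, and changes the signs of the $v_i$ and of the admissible functions.

The next coupling is our main tool.

**LEMMA 2.** *For each $i$ there are random variables $X_i,Y_i,X_i',Y_i'$ such that*

(i) *$X_i$ and $Y_i$ are independent, with laws $W_i^-$ and $W_i^+$;*

(ii) *$X_i'$ and $Y_i'$ both have law $W_i$, and $X_i\leqslant X_i'$, $Y_i'\leqslant Y_i$;*

(iii) *$\mathbb P(X_i'\in U,\ Y_i'\notin U)=\psi(p)$ for all $U$.*

*Proof.* It suffices to treat the Lebesgue measure, since we can then apply the quantile function of $W_i$ to all four variables. We drop the index. Take independent $X,Y$ with $\mathbb P(X\leqslant x)=\sqrt x$ and $\mathbb P(Y>x)=\sqrt{1-x}$. For $x=\sin^2\theta$, $0<\theta<\pi/2$, the formulae

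$$\mathbb P(\xi>x)=\frac{1-\sqrt x}{\sqrt{1-x}}=\tan\Big(\frac\pi4-\frac\theta2\Big),\qquad\mathbb P(\eta\leqslant x)=\frac{1-\sqrt{1-x}}{\sqrt x}=\tan\frac\theta2$$

define two laws on $(0,1)$. The sum of the two tangents is convex in $\theta$ and equals one at both ends, so it is at most one. We may therefore take $\xi\leqslant\eta$, with $(\xi,\eta)$ independent of $(X,Y)$.

If $X>Y$, put $X'=X$ and $Y'=Y$. Otherwise let $X'$ and $Y'$ be the points of $[X,Y]$ nearest to $\xi$ and $\eta$, respectively. Then

$$\begin{aligned}\mathbb P(X'>x)&=\mathbb P(X>x)+\mathbb P(X\leqslant x<Y)\,\mathbb P(\xi>x)=1-x,\\ \mathbb P(Y'\leqslant x)&=\mathbb P(Y\leqslant x)+\mathbb P(X\leqslant x<Y)\,\mathbb P(\eta\leqslant x)=x,\end{aligned}$$

which gives (ii). Since $X'>Y'$ only when $X>Y$, the event in (iii) coincides with $\{X\in U,\,Y\notin U\}$. Its probability is $\psi(p)$. □

**THEOREM 1.** *For every $P$, the function $\bar h=u^+-u^-+v$ is admissible. Thus every bounded nondecreasing $g$ satisfies*

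$$\sigma(g)\leqslant\int g\,dP^+-\int g\,dP^-+(g,v).\tag{2.6}$$

*Equality holds for the indicators of all the sets $\{x_i\in U\}$.*

*Proof.* The coordinatewise minimum of two independent samples from $P^+$ has law $P$. If it belongs to $A$, then so do both samples. Hence $a\leqslant P^+(A)^2$, a familiar inequality of reliability theory (cf. Grimmett [7, Section 2.5]). By reflection, $1-a\leqslant P^-(A^c)^2$. Therefore

$$\sqrt{a(1-a)}\leqslant P^+(A)P^-(A^c)=\int_A(u^+-u^-)\,dP+P^-(A)P^+(A^c).\tag{2.7}$$

Take the quadruples of Lemma 2 independently for $i=1,\dots,n$, and collect them into vectors $X,Y,X',Y'$. As in the usual proof of the Efron–Stein inequality [4], we change one coordinate at a time:

$$Z^j=(Y_1',\dots,Y_j',X_{j+1}',\dots,X_n'),\qquad0\leqslant j\leqslant n.$$

Let $\chi_i$ be a bounded function not depending on $x_i$. Applying (iii) to the sections of $A$ in the $i$th direction, we get

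$$\int_Av_i\chi_i\,dP=\mathbb E\big[\chi_i(Z^i);\ Z^{i-1}\in A,\ Z^i\notin A\big].\tag{2.8}$$

If $X\in A$ and $Y\notin A$, then $Z^0\in A$ and $Z^n\notin A$ by (ii), so the event in (2.8) occurs for some $i$. Taking $\chi_i=1$ and summing, we obtain

$$\int_Av\,dP\geqslant\mathbb P(X\in A,\,Y\notin A)=P^-(A)P^+(A^c).$$

Together with (2.7), this proves admissibility, and Lemma 1 gives (2.6). The equality claim is the identity

$$\sqrt p-(1-\sqrt q)+\psi(p)=\sqrt{pq}.\qquad\square\tag{2.9}$$

**THEOREM 2.** *There is $h\in L^2(P)$ with $|||T_h|||<0$ iff*

$$W_i\{0\}>0\quad\text{and}\quad W_i\{1\}>0,\qquad i=1,\dots,n.\tag{2.10}$$

*In that case $\rho(P)^{-2}\leqslant K^++K^-+D+2n$.*

*Proof.* Suppose that $W_i\{1\}=0$. The sets $A=\{x_i>t\}$ have $0<a\to0$ as $t\nearrow1$. For an admissible $h\in L^2(P)$, the Schwarz inequality would give $\sqrt{1-a}\leqslant\|h\mathbf 1_A\|\to0$, which is impossible. Reflection handles the other end.

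Under (2.10) the function $\bar h$ is bounded. Since $(u^+,u^-)\geqslant0$ and $|v|\leqslant n/2$, we have $\|\bar h\|^2\leqslant K^++K^-+D+2n$. Now apply Lemma 1 and Theorem 1. □

If $n=1$ and (2.10) holds, then $\bar h$ is generated by $\sqrt{pq}$ and is nondecreasing. By (2.1), every admissible $h$ satisfies $(h-\bar h,\bar h)\geqslant0$, so $h_*=\bar h$. For finite supports this is the classical solution of [1] and [13].

## 3. The most negative bounds

We assume (2.10) until the end of the proof of Theorem 4. Put $B_i=(v_i,u_i^+)$. By (2.5), the function $u_i^+-1-v_i$ has nonnegative integrals over upper sets, so (2.1) yields

$$B_i\geqslant D_i.\tag{3.1}$$

**THEOREM 3.** *Under (2.10), every admissible $h\in L^2(P)$ satisfies*

$$\|h\|^2\geqslant K^++K^-+D-4e^{-D}+\|h-\bar h\|^2.\tag{3.2}$$

*Proof.* Put $f=h-u^++u^-$. For $t\in(0,\infty)^n$ let

$$A_t=\{x:\ u_i^+(x_i)>t_i\text{ for all }i\},\qquad p_i(t_i)=W_i(u_i^+>t_i).$$

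Then $u^+=\int\mathbf 1_{A_t}\,dt$. The set $A_t$ is a product of upper sets, its measure is $a_t=\prod_ip_i(t_i)$, and $P^+(A_t)=\sqrt{a_t}$. Consequently,

$$\int_{A_t}f\,dP\geqslant\sqrt{a_t(1-a_t)}-\sqrt{a_t}+P^-(A_t)\geqslant P^-(A_t)-a_t^{3/2}.$$

By (2.5) and (3.1),

$$\int_0^\infty p_i^{3/2}\,dt_i\leqslant\int_0^\infty[p_i-\psi(p_i)]\,dt_i=1-B_i\leqslant e^{-D_i}.$$

Integrating over $t$, we get $(f,u^+)\geqslant(u^+,u^-)-e^{-D}$. Reflection gives the same lower bound for $-(f,u^-)$.

By (2.9), the function $f-v=h-\bar h$ has a nonnegative integral over every set $\{x_i\in U\}$. Hence $(f-v,v_i)\geqslant0$ for all $i$ by (2.1), and so $\|f\|^2\geqslant D+\|h-\bar h\|^2$. It remains to insert these estimates into

$$\|h\|^2=K^++K^--2(u^+,u^-)+2(f,u^+-u^-)+\|f\|^2$$

and to use $(u^+,u^-)\geqslant0$. □

The squared norm of $\bar h$ contains the cross term $2(v,u^+-u^-)$, which is of order $n$ for identical factors. To remove it, we cut $v$ off in the regions where $P^+$ and $P^-$ concentrate. Define

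$$\chi_i=\mathbf 1\{|v-v_i|\leqslant D/8\},\qquad\tilde v=\sum_iv_i\chi_i.$$

Since $\chi_i$ does not depend on $x_i$, the function $\tilde v$ has mean zero. We shall use two simple estimates:

$$1\leqslant\int e^{sv_i}\,dW_i\leqslant1+s^2D_i\quad\text{for }|s|\leqslant1,\tag{3.3}$$

$$\psi(p)\leqslant3D_i\quad\text{for all }U.\tag{3.4}$$

The first follows from $1+y\leqslant e^y\leqslant1+y+y^2$ for $|y|\leqslant1$. The second follows from $\psi(p)^2=(v_i,\mathbf 1_U-p)^2\leqslant D_ipq$ and (2.5).

**LEMMA 3.** *We have $\|v-\tilde v\|\leqslant Ce^{-cD}$ and $(\tilde v,u^+-u^-)\leqslant Ce^{-cD}$.*

*Proof.* Let $G=\{|v|>D/8-1/2\}$. Then $|v-\tilde v|\leqslant\mathbf 1_G\sum_i|v_i|$. The Markov inequality and (3.3) with $s=\pm1/16$ give $P(G)\leqslant Ce^{-D/256}$. Applying (3.4) to $U=\{v_i>0\}$, we get $\int|v_i|\,dW_i\leqslant6D_i$. The $|v_i|$ are independent and bounded by one, so the fourth moment of their sum is at most $C(1+D)^4$. The Hölder inequality now proves the first claim.

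The function $e^{-y/2}+3y/8$ is nonincreasing for $|y|\leqslant1/2$, and $W_i^+$ is stochastically larger than $W_i$. Using (3.3) and (3.1), we obtain

$$\int e^{-v_i/2}\,dW_i^+\leqslant1+\frac{D_i}4-\frac{3B_i}8\leqslant e^{-B_i/8}.$$

With $B=\sum_iB_i\geqslant D$, it follows that

$$(\tilde v,u^+)=\sum_iB_i\,P^+(\chi_i=1)\leqslant B\,P^+\Big(v\leqslant\frac D8+\frac12\Big)\leqslant Be^{1/4+D/16-B/8}\leqslant Ce^{-D/32}.$$

Reflection gives the same bound for $-(\tilde v,u^-)$. □

The crucial point is that the loss caused by the cutoff is small relative to $\min\{a,1-a\}$, however small that quantity is.

**LEMMA 4.** *With $\varepsilon=4e^{-D/1024}$, every upper set satisfies*

$$\int_A\tilde v\,dP\geqslant P^-(A)P^+(A^c)-\varepsilon\min\{a,1-a\}.$$

*Proof.* We use the random vectors from the proof of Theorem 1. Consider the four events

$$\Big\{\max_j\ \pm\sum_{i\leqslant j}v_i(Y_i')>\frac D{16}\Big\},\qquad\Big\{\max_j\ \pm\sum_{i\geqslant j}v_i(X_i')>\frac D{16}\Big\}.$$

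If none of them occurs, then $\chi_i(Z^i)=1$ for all $i$. In view of (2.8), it suffices to show that each of these events $E$ satisfies

$$\mathbb P(X\in A,\,E)\leqslant ae^{-D/1024},\qquad\mathbb P(Y\notin A,\,E)\leqslant(1-a)e^{-D/1024}.\tag{3.5}$$

Take the first event with the plus sign. Put $s=1/32$ and
$$\omega_i=e^{sv_i(Y_i')}\big/\,\mathbb Ee^{sv_i(Y_i')}.$$
This weight has mean one, and the ratio of any two of its values is below $2$. For $0<p<1$ we therefore have

$$\frac{\mathbb E[\omega_i;\,X_i\in U]}{\mathbb E[\omega_i;\,X_i\notin U]}\leqslant2\,\frac{1-\sqrt q}{\sqrt q}\leqslant\frac pq.$$

Thus $\mathbb E[\omega_i;X_i\in U]\leqslant p$, which is also trivially true for $p=0,1$. Hence

$$\mathbb E\,\omega_if(X_i)\leqslant\int f\,dW_i\tag{3.6}$$

for all bounded nondecreasing $f$. The same holds with $\omega_i$ replaced by $1$.

Let $\nu$ be the first $j$ for which $\sum_{i\leqslant j}v_i(Y_i')>D/16$, with $\nu=\infty$ if there is none. Let $f_j(x_1,\dots,x_j)$ be the integral of $\mathbf 1_A$ with respect to $W_{j+1}\times\dots\times W_n$. By (3.6),

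$$M_j=f_j(X_1,\dots,X_j)\prod_{i\leqslant\min\{j,\nu\}}\omega_i$$

is a nonnegative supermartingale for the filtration generated by the successive quadruples, and $M_0=a$. On $\{X\in A\}\cap E$, estimate (3.3) gives $M_n\geqslant e^{sD/16-s^2D}=e^{D/1024}$. This proves the first inequality in (3.5).

For the second, the relation $2(1-\sqrt p)/\sqrt p\leqslant q/p$ shows in the same way that (3.6) holds for $Y_i$ and nonincreasing $f$. We then repeat the argument with $Y$ and $A^c$. The other three events are handled by replacing $v_i$ with $-v_i$, or by replacing $Y_i'$ with $X_i'$ and reversing the order of the coordinates, or both. □

We repair the loss with a bounded function, whose products with $u^\pm$ are harmless. On the discrete cube, majority is known to have a property of the following kind (Blum, Burch and Langford [3]). Inequality (3.7) below is a variant of the Moore–Shannon inequality [10].

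**LEMMA 5.** *There is a function $k$ with mean zero such that $|k|\leqslant C(1+D)$ and $\int_Ak\,dP\geqslant\min\{a,1-a\}$ for all $A$.*

*Proof.* Let $r_i$ be generated by $pq$. It is nondecreasing with mean zero, and $|r_i|\leqslant1$. By (2.1) and (2.5), $\|r_i\|^2\leqslant3(r_i,v_i)$, so $\|r_i\|^2\leqslant9D_i$. Put
$$s=(1+D)^{-1/2},\qquad w=\prod_i(1-sr_i).$$
Then $w$ is a nonincreasing probability density with $\|w\|^2\leqslant e^9$. We claim that

$$\int_Aw\,dP\leqslant\phi(a),\qquad\text{where }\phi(a)=a-sa(1-a).\tag{3.7}$$

We use induction on $n$, for any fixed $s\in(0,1)$. For $n=1$ there is equality. In general, let $f(x_n)$ be the measure of the section of $A$ at $x_n$. By the induction hypothesis, the integral in (3.7) is at most

$$\int\phi(f)(1-sr_n)\,dW_n=\phi(a)+s\sigma^2(f)-s\,(\phi(f),r_n).$$

For $y,z\in[0,1]$ we have $|\phi(y)-\phi(z)|=|y-z|\,[1-s+s(y+z)]\geqslant(y-z)^2$. Since $\phi(f)$ is nondecreasing, (2.1) gives

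$$(\phi(f),r_n)=\frac12\iint|\phi(f(x))-\phi(f(y))|\,W_n(dx)W_n(dy)\geqslant\sigma^2(f).$$

This proves (3.7).

Now let $L=e^9/s$ and $\hat w=\min\{w,L\}$. From $w-\hat w\leqslant w^2/(4L)$ we get $\int\hat w\,dP\geqslant1-s/4$. The function

$$k_1=\frac4s\Big(\int\hat w\,dP-\hat w\Big)$$

is nondecreasing with mean zero, and $|k_1|\leqslant4e^9(1+D)$. Nondecreasing functions of independent variables have nonnegative covariance (Harris [8]; Esary, Proschan and Walkup [5]), so $\int_Ak_1\,dP\geqslant0$ for all $A$. If $a\leqslant1/2$, then (3.7) gives

$$\int_Ak_1\,dP\geqslant\frac4s\Big[a\Big(1-\frac s4\Big)-a\Big(1-\frac s2\Big)\Big]=a.$$

Reflection provides an analogous $k_2$, whose integral over $A$ is always nonnegative and is at least $1-a$ for $a\geqslant1/2$. Take $k=k_1+k_2$. □

**THEOREM 4.** *There are absolute constants $C,c>0$ such that for every $n$ and every product measure satisfying (2.10),*

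$$K^++K^-+D-4e^{-D}\leqslant\rho(P)^{-2}\leqslant K^++K^-+D+Ce^{-cD}.\tag{3.8}$$

*The optimal function of Lemma 1 satisfies*

$$\|h_*-(u^+-u^-+v)\|\leqslant Ce^{-cD}.\tag{3.9}$$

*Proof.* The lower bound follows from (2.3) and Theorem 3. By (2.7) and Lemmas 4 and 5, the function

$$h=u^+-u^-+\tilde v+\varepsilon k$$

is admissible. Note that $\varepsilon\sup|k|\leqslant Ce^{-cD}$. Since $u^\pm$ are probability densities, Lemma 3 gives

$$\begin{aligned}\|h\|^2&\leqslant K^++K^-+2(\tilde v,u^+-u^-)+4\varepsilon\sup|k|+\big(\sqrt D+\|v-\tilde v\|+\varepsilon\sup|k|\big)^2\\&\leqslant K^++K^-+D+Ce^{-cD}.\end{aligned}$$

This proves (3.8). Applying (3.2) to $h_*$, whose squared norm is $\rho(P)^{-2}$, we obtain (3.9). □

We have not tried to optimize $C$ and $c$. For moderate $n$ the explicit upper bound of Theorem 2 is more useful.

In particular, let $W_i$ be uniform on $m_i\geqslant2$ points. Then $\|u_i^\pm\|^2=\kappa_{m_i}$ and $D_i=d_{m_i}$, where

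$$\kappa_m=\sum_{j=1}^m\big(\sqrt j-\sqrt{j-1}\big)^2=\frac{\ln m}4+O(1),\qquad d_m=m\sum_{j=1}^m\Big[\psi\Big(\frac jm\Big)-\psi\Big(\frac{j-1}m\Big)\Big]^2\leqslant\frac14.$$

Choosing $p\in[1/3,2/3]$ in (3.4) and using (2.5), we see that $d_m\geqslant2/81$. Therefore, uniformly in $m_1,\dots,m_n$,

$$\rho(P)^{-2}=2\prod_{i=1}^n\kappa_{m_i}+\sum_{i=1}^nd_{m_i}+O(e^{-cn}).\tag{3.10}$$

Since $\kappa_2=4-2\sqrt2=\sec^2(\pi/8)$ and $d_2=(\sqrt2-1)^4=\tan^4(\pi/8)$, this contains (1.3). For fixed $n$ and $m_1=\dots=m_n=m\to\infty$, it gives

$$\rho(P)\sim\frac1{\sqrt2}\Big(\frac4{\ln m}\Big)^{n/2}.$$

Sums of one-dimensional scores do much worse. On the grid with $m^n$ points, let $g$ be the standardized indicator of the top point. Its projection onto the additive functions has squared norm $n(m-1)/(m^n-1)$. Hence every unit-norm $h=\sum_ih_i(x_i)$ satisfies

$$|||T_h|||\geqslant-\Big[\frac{n(m-1)}{m^n-1}\Big]^{1/2}.$$

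For a two-way $m\times m$ table, the best guaranteed correlation is thus of order $1/\ln m$, while additive contrasts guarantee at most $O(m^{-1/2})$.

Finally, we let the measure vary as well. The uniform measure on the discrete cube turns out to be asymptotically extreme.

**THEOREM 5.** *Let $\rho_n$ be the supremum of $\rho(P)$ over all products of $n$ nondegenerate probability measures on finite intervals. Then*

$$2\sec^{2n}\frac\pi8-4\leqslant\rho_n^{-2}\leqslant2\sec^{2n}\frac\pi8+n\tan^4\frac\pi8+Ce^{-cn}.$$

*In particular, $\rho_n\sim2^{-1/2}\cos^n(\pi/8)$ as $n\to\infty$.*

*Proof.* The upper bound is (1.3). For the lower one we may assume (2.10), by Theorem 2. For each $i$ choose $U$ with $0<p<1$. The Schwarz inequality on $U$ and on its complement gives

$$\|u_i^+\|^2\geqslant1+\frac{(1-\sqrt p)^2}q=\frac2{1+\sqrt p},\qquad\|u_i^-\|^2\geqslant\frac2{1+\sqrt q}.$$

The product of these bounds is at least $4(1+2^{-1/2})^{-2}=\sec^4(\pi/8)$. Hence
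$$K^++K^-\geqslant2\sqrt{K^+K^-}\geqslant2\sec^{2n}(\pi/8),$$
and (3.8) completes the proof. □

The last display also shows that the relative error in (3.8) is $O(\cos^{2n}(\pi/8))$, uniformly over all product measures satisfying (2.10), even when $D$ stays bounded.
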